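\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qrob}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iso}{\mathsf{iso}}
\newcommand{\fhat}{\widehat{f}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of validity for calibrated confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
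\maketitle

\begin{abstract}
Gavrilopoulos and Ziegel showed that, under exchangeability, an in-sample calibrated procedure turns any prediction set for an integrable response into a confidence set for an expectation-calibrated prediction.
We derive their theorem, in full generality, from a single identity, which writes the total absolute calibration error as a sum of terms with mean zero.
The proof does not condition on the empirical distribution, and it needs no moment bound on the prediction.
As a complement, we give a short proof of their result on the width of the intervals obtained by isotonic regression, and we remove its assumption on the number of fitted values.
\end{abstract}

\section{Introduction}

Calibration asks that a forecast be correct on average over the occasions on which it is issued.
Let \(Y\) be an integrable response and let \(P\) be a real-valued prediction.
A Borel function \(m:\R\to\R\) with \(\Exp[Y\mid P]=m(P)\) is a \emph{calibration curve} of \(P\), and \(P\) is \emph{(expectation-)calibrated} if the identity is such a curve, that is,
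\begin{equation*}
    \Exp[Y\mid P]=P\quad\text{almost surely}.
\end{equation*}
\citet{Tarpey_1996} call this property self-consistency.

Calibration is easy to enforce on an observed sample, for instance by isotonic regression \citep{Wuethrich_2024}, but distribution-free guarantees for a new observation run into impossibility results \citep{Gupta_2020}.
Venn and Venn-Abers predictors \citep{Vovk_2004,Vovk_2014} therefore report a set of predictions, one for each possible value of a binary test label.
The member that corresponds to the true label is calibrated; see also \citet[Theorem~12.12]{Angelopoulos_2024}.
\citet{Laan_2024,Laan_2025} carried this idea over to regression and to general losses under second-moment conditions, and \citet{Petej_2026} handled unbounded labels by Winsorizing them.
\citet{GZ_2026} let the candidate label range over a prediction set.
Their main theorem states that the resulting set covers a calibrated prediction at the nominal level, for every in-sample calibrated procedure and every integrable response.

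In this paper, we reduce the proof of that theorem to one identity.
Let \(G_1,\ldots,G_{n+1}\) be the fitted values on the sample that includes the test point.
By symmetry, they share a calibration curve \(m\), and in-sample calibration gives
\begin{equation}
    \label{eq:key}
    \sum_{i=1}^{n+1}\big|G_i-m(G_i)\big|=\sum_{i=1}^{n+1}\sgn\big(G_i-m(G_i)\big)\,\big(Y_i-m(G_i)\big).
\end{equation}
The right-hand side has mean zero, so every term on the left vanishes almost surely.

The closest earlier argument is that of \citet{Laan_2024,Laan_2025}, who combine the in-sample orthogonality equations with exchangeability and choose a test function from the calibration error.
These ingredients are theirs, and testing against a sign is the usual duality between \(L^1\) and \(L^\infty\).
Our contribution is to center at \(m(G_i)\) before any expectation is taken.
One side of \eqref{eq:key} is then nonnegative and the other is integrable by hypothesis, so nothing has to be proved or assumed about the moments of the prediction.

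Section \ref{sec:main} states the theorem and compares our proof with the earlier ones.
Section \ref{sec:width}, which is not needed for the main theorem, treats the width of the isotonic intervals.
The proofs are written out in Appendices \ref{app:main} and \ref{app:width}.

\section{Calibrated confidence intervals}\label{sec:main}

We use the notation of \citet{GZ_2026}.
All random variables live on a probability space \((\Omega,\F,\Prob)\), covariates take values in a measurable space \(\X\), and responses are real.
There is a training sample \(\cS_1\), a calibration sample \((X_1,Y_1),\ldots,(X_n,Y_n)\), and a test point \((X_{n+1},Y_{n+1})\).
The last \(n+1\) pairs are \emph{exchangeable} if permuting them does not change their joint law.
Their empirical distribution is \(\Prob_{n+1}\), and it becomes \(\Prob_y\) when \(Y_{n+1}\) is replaced by \(y\in\R\).

\subsection{In-sample calibration}

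A \emph{procedure} \(G\) maps the empirical distribution \(\Qrob\) of a finite sample \(\{(x_i,y_i)\}_{i=1}^N\) to a function \(G(\Qrob,\cdot):\X\to\R\).
It may depend on \(\cS_1\), which we suppress in the notation.
As is implicit in the original statement, we take \(G\) to be jointly measurable in \(\cS_1\), the sample and the covariate, and we take the coverage events below to be measurable.

\begin{defn}[In-sample calibration]
    A procedure \(G\) is \emph{in-sample calibrated} if, for every empirical distribution \(\Qrob\), the prediction \(G(\Qrob,X)\) is calibrated for \(Y\) when \((X,Y)\sim\Qrob\).
    Written out, with \(g_i=G(\Qrob,x_i)\), this says that
    \begin{equation}
        \label{eq:insample}
        \sum_{i=1}^N\varphi(g_i)\,g_i=\sum_{i=1}^N\varphi(g_i)\,y_i\quad\text{for all }\varphi:\R\to\R.
    \end{equation}
\end{defn}

Equation \eqref{eq:insample} is just the defining property of the conditional expectation under the finitely supported measure \(\Qrob\).
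Histogram binning, regression trees and isotonic regression all satisfy it.

\subsection{Validity}

The only moment condition concerns the responses.

\begin{assumption}
    \label{assum:moment}
    For \(i=1,\ldots,n+1\), we have \(\Exp|Y_i|<\infty\).
\end{assumption}

The following result is proved in Appendix \ref{app:main}.

\begin{thm}[{\citealp[Theorem~2.2]{GZ_2026}}]
    \label{thm:main}
    Suppose that \(\{(X_i,Y_i)\}_{i=1}^{n+1}\) is exchangeable, is independent of \(\cS_1\), and satisfies Assumption \ref{assum:moment}.
    Let \(G\) be an in-sample calibrated procedure whose only source of randomness is \(\cS_1\).
    Then
    \begin{equation}
        \label{eq:calibrated}
        \Exp\big[Y_{n+1}\,\big|\,G(\Prob_{n+1},X_{n+1})\big]=G(\Prob_{n+1},X_{n+1})\quad\text{almost surely}.
    \end{equation}
    Moreover, let \(\A\subseteq\F\) be a \(\sigma\)-algebra and let \(I_\alpha(X_{n+1})\) be a random set with \(\Prob(Y_{n+1}\in I_\alpha(X_{n+1})\mid\A)\geq1-\alpha\) almost surely.
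    Then \(\C_{n+1,\alpha}=\{G(\Prob_y,X_{n+1}):y\in I_\alpha(X_{n+1})\}\) satisfies
    \begin{equation}
        \label{eq:coverage}
        \Prob\big(G(\Prob_{n+1},X_{n+1})\in\C_{n+1,\alpha}\,\big|\,\A\big)\geq1-\alpha\quad\text{almost surely}.
    \end{equation}
\end{thm}

\subsection{Comparison with earlier proofs}

The bound \eqref{eq:coverage} comes from an inclusion of events, and we obtain it exactly as \citet{GZ_2026} do.
The work lies in \eqref{eq:calibrated}, for which we know of two earlier approaches.
Write \(G_i=G(\Prob_{n+1},X_i)\).

The first approach conditions on the unordered sample \citep{Vovk_2014,Allen_2025}.
In the generality of Theorem \ref{thm:main}, it is carried out by \citet[Appendix~A]{GZ_2026}.
They represent \(G_{n+1}\) as a bin average to show that it is integrable.
They then invoke the result that the test point has conditional law \(\Prob_{n+1}\) given \(\Prob_{n+1}\), and they use disintegration and Fubini's theorem to account for the training sample.
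None of these steps occurs in our proof.

The second approach, which is the shorter one, takes expectations in the equations \(\sum_i\varphi(G_i)(Y_i-G_i)=0\).
\citet[Theorem~4.1]{Laan_2024} and \citet[Theorem~3.1]{Laan_2025} use it under second-moment conditions, so their results do not contain Theorem \ref{thm:main}.
It can be adapted to first moments by restricting to bounded \(\varphi\).
The adapted proof has three stages: show that \(G_{n+1}\) is integrable, deduce by symmetry that \(\Exp[\varphi(G_{n+1})(Y_{n+1}-G_{n+1})]=0\), and pass from these relations to \eqref{eq:calibrated}.
Identity \eqref{eq:key} removes the first stage and merges the other two.
It never integrates \(Y_i-G_i\), and the integrability of \(G_{n+1}\) is part of the conclusion.
The saving here is smaller than in the first comparison, since the adapted proof is already brief.

\begin{rem}
    \label{rem:iff}
    Identity \eqref{eq:key} also shows exactly how much symmetry is required.
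    Take integrable responses with an arbitrary joint law, and fitted values that satisfy \eqref{eq:insample}.
    Then every \(G_i\) is calibrated for \(Y_i\) \emph{if and only if} the pairs \((G_i,Y_i)\) have a common calibration curve.
    Sufficiency is what Appendix \ref{app:main} proves, and for necessity the identity function is a common curve.
\end{rem}

\section{Width of isotonic confidence intervals}\label{sec:width}

We keep the exchangeability and independence assumptions of Theorem \ref{thm:main} and turn to its main example.
Let \(\fhat\) be a model fitted on \(\cS_1\), and set \(W_i=\fhat(X_i)\).
For \(z\in\R^{n+1}\), let \(\iso(z)\) be the Euclidean projection of \(z\) onto
\begin{equation*}
    \{\theta\in\R^{n+1}:\theta_i\leq\theta_j\text{ whenever }W_i\leq W_j\}.
\end{equation*}
Ties among the \(W_i\) are allowed.
We use two classical facts \citep[Chapter~1]{Barlow_1972}:
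\begin{itemize}
    \item[(I1)] On each of its level sets, \(\iso(z)\) equals the average of \(z\) over that set.
    \item[(I2)] If \(z\leq z'\) in every coordinate, then \(\iso(z)\leq\iso(z')\) in every coordinate.
\end{itemize}
By (I1), the procedure with fitted values \(G_i=\iso(Y_1,\ldots,Y_{n+1})_i\) is in-sample calibrated.
For a prediction interval \(I_\alpha(X_{n+1})=[\ell_{n+1},h_{n+1}]\), put
\begin{equation*}
    G^\ell=\iso(Y_1,\ldots,Y_n,\ell_{n+1}),\qquad G^h=\iso(Y_1,\ldots,Y_n,h_{n+1}).
\end{equation*}
By (I2), the set \(\C_{n+1,\alpha}\) has width \(w(\C_{n+1,\alpha})=G^h_{n+1}-G^\ell_{n+1}\).
Let \(J_{n+1}\) count the distinct values among \(G_1,\ldots,G_{n+1}\), and set
\begin{equation*}
    M_n=\big(\Exp[(h_{n+1}-Y_{n+1})^2]\big)^{1/2}+\big(\Exp[(Y_{n+1}-\ell_{n+1})^2]\big)^{1/2}.
\end{equation*}
\citet[Theorem~5.1]{GZ_2026} show that \(\Exp[w(\C_{n+1,\alpha})]\to0\) under two assumptions:

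\begin{assumption}
    \label{assum:endpoints}
    As \(n\to\infty\), we have \(M_n=O(1)\).
\end{assumption}

\begin{assumption}
    \label{assum:levels}
    For some \(q>0\), we have \(\Exp[J_{n+1}]=O(n^{1/3}\log^q n)\).
\end{assumption}

They name the relaxation of these assumptions as a direction for further work.
The next theorem, proved in Appendix \ref{app:width}, recovers their result with a rate and dispenses with \ref{assum:levels}.

\begin{thm}
    \label{thm:width}
    For every \(n\),
    \begin{equation}
        \label{eq:width}
        \Exp[w(\C_{n+1,\alpha})]\leq M_n\left(\frac{2\,\Exp[J_{n+1}]}{n+1}\right)^{1/2},
    \end{equation}
    which is \(O(n^{-1/3}\log^{q/2}n)\) under Assumptions \ref{assum:endpoints} and \ref{assum:levels}.
    If the law of \(Y_1\) does not change with \(n\), then Assumption \ref{assum:endpoints} alone implies that \(\Exp[w(\C_{n+1,\alpha})]\to0\).
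\end{thm}

A fixed response law is part of the setting of \citet{GZ_2026}.
The last statement applies even when \(J_{n+1}=n+1\), as happens for noiseless responses \(Y_i=W_i\) without ties.
For binary responses, the number of fitted values can be bounded without any assumption \citep{Dimitriadis_2023,Rossellini_2026}.
\citet{Allen_2025} used such a bound to control the thickness of their predictive bands, and the plan of perturbing one response and averaging over its position is taken from them.

\section{Discussion}

The validity of calibrated confidence intervals rests on one fact: in-sample calibrated predictions with a common calibration curve are calibrated.
Exchangeability serves only to supply that curve.
By Remark \ref{rem:iff}, any other model for the data that supplies one yields the same calibration guarantee.
Concerning width, we have not determined whether the rate in Theorem \ref{thm:width} is optimal, so the minimax question of \citet{GZ_2026} is not settled here.

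\begin{thebibliography}{99}

\bibitem[Allen et~al.(2025)]{Allen_2025}
S.~Allen, G.~Gavrilopoulos, A.~Henzi, G.-R. Kleger, and J.~Ziegel.
In-sample calibration yields conformal calibration guarantees.
arXiv:2503.03841, 2025.

\bibitem[Angelopoulos et~al.(2024)]{Angelopoulos_2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
Theoretical foundations of conformal prediction.
arXiv:2411.11824, 2024.

\bibitem[Barlow et~al.(1972)]{Barlow_1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\emph{Statistical Inference under Order Restrictions}.
Wiley, 1972.

\bibitem[Dimitriadis et~al.(2023)]{Dimitriadis_2023}
T.~Dimitriadis, L.~D\"umbgen, A.~Henzi, M.~Puke, and J.~Ziegel.
Honest calibration assessment for binary outcome predictions.
\emph{Biometrika}, 110:663--680, 2023.

\bibitem[Gavrilopoulos and Ziegel(2026)]{GZ_2026}
G.~Gavrilopoulos and J.~Ziegel.
Uncertainty quantification for expectation-calibrated predictions.
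arXiv:2608.26703, 2026.

\bibitem[Gupta et~al.(2020)]{Gupta_2020}
C.~Gupta, A.~Podkopaev, and A.~Ramdas.
Distribution-free binary classification: prediction sets, confidence intervals and calibration.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Petej and Vovk(2026)]{Petej_2026}
I.~Petej and V.~Vovk.
Inductive Venn--Abers and related regressors.
arXiv:2605.06646, 2026.

\bibitem[Rossellini et~al.(2026)]{Rossellini_2026}
R.~Rossellini, R.~F. Barber, Z.~Ren, and J.~A. Soloff.
An analysis of binary isotonic regression: degrees of freedom and implications for calibration.
arXiv:2607.27301, 2026.

\bibitem[Tarpey and Flury(1996)]{Tarpey_1996}
T.~Tarpey and B.~Flury.
Self-consistency: a fundamental concept in statistics.
\emph{Statistical Science}, 11:229--243, 1996.

\bibitem[Van~der Laan and Alaa(2024)]{Laan_2024}
L.~van~der Laan and A.~M. Alaa.
Self-calibrating conformal prediction.
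In \emph{Advances in Neural Information Processing Systems}, 2024.
arXiv:2402.07307.

\bibitem[Van~der Laan and Alaa(2025)]{Laan_2025}
L.~van~der Laan and A.~M. Alaa.
Generalized Venn and Venn-Abers calibration with applications in conformal prediction.
In \emph{International Conference on Machine Learning}, 2025.
arXiv:2502.05676.

\bibitem[Vovk and Petej(2014)]{Vovk_2014}
V.~Vovk and I.~Petej.
Venn--Abers predictors.
In \emph{Uncertainty in Artificial Intelligence}, 2014.
arXiv:1211.0025.

\bibitem[Vovk et~al.(2004)]{Vovk_2004}
V.~Vovk, G.~Shafer, and I.~Nouretdinov.
Self-calibrating probability forecasting.
In \emph{Advances in Neural Information Processing Systems 16}, 2004.

\bibitem[W\"uthrich and Ziegel(2024)]{Wuethrich_2024}
M.~V. W\"uthrich and J.~Ziegel.
Isotonic recalibration under a low signal-to-noise ratio.
\emph{Scandinavian Actuarial Journal}, 2024(3):279--299, 2024.

\bibitem[Yang and Barber(2019)]{Yang_2019}
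F.~Yang and R.~F. Barber.
Contraction and uniform convergence of isotonic regression.
\emph{Electronic Journal of Statistics}, 13:646--677, 2019.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
    Write \(G_i=G(\Prob_{n+1},X_i)\).
    Swapping the data points \(i\) and \(n+1\) leaves \(\Prob_{n+1}\) unchanged and, by exchangeability and independence, preserves the joint law of the data and \(\cS_1\).
    Hence the pairs \((G_i,Y_i)\) have the same law, and by Assumption \ref{assum:moment} there is one Borel function \(m:\R\to\R\) with \(\Exp[Y_i\mid G_i]=m(G_i)\) for all \(i\).
    With \(\varphi(t)=\sgn(t-m(t))\), equation \eqref{eq:insample} gives
    \begin{equation*}
        \sum_{i=1}^{n+1}\big|G_i-m(G_i)\big|
        =\sum_{i=1}^{n+1}\varphi(G_i)\big(G_i-m(G_i)\big)
        =\sum_{i=1}^{n+1}\varphi(G_i)\big(Y_i-m(G_i)\big).
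    \end{equation*}
    Each term on the right is a bounded function of \(G_i\) times \(Y_i-\Exp[Y_i\mid G_i]\), so it has mean zero.
    The nonnegative left-hand side thus vanishes almost surely.
    In particular, \(G_{n+1}=m(G_{n+1})\), which is \eqref{eq:calibrated}.

    Since \(\Prob_y=\Prob_{n+1}\) at \(y=Y_{n+1}\), the event \(\{Y_{n+1}\in I_\alpha(X_{n+1})\}\) is contained in \(\{G_{n+1}\in\C_{n+1,\alpha}\}\).
    Taking probabilities given \(\A\) yields \eqref{eq:coverage}.
\end{proof}

\section{Proof of Theorem \ref{thm:width}}\label{app:width}

The first display below is a form of the known \(\ell_1\)-contraction property of isotonic regression \citep[see][]{Yang_2019}.
We derive it directly from (I1) and (I2).

\begin{proof}
    The differences \(G^h_j-G_j\) are all nonnegative or all nonpositive by (I2), and they sum to \(h_{n+1}-Y_{n+1}\) by (I1).
    Therefore,
    \begin{equation*}
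        \sum_{j=1}^{n+1}|G^h_j-G_j|=|h_{n+1}-Y_{n+1}|.
    \end{equation*}
    Fix \(\varepsilon\geq0\) and let \(A_i=\{j:W_j\geq W_i,\ G_j\leq G_i+\varepsilon\}\), a set that contains \(i\).
    For \(j\in A_{n+1}\), isotonicity of \(G^h\) gives \(G^h_j-G_j\geq G^h_{n+1}-G_{n+1}-\varepsilon\).
    Summing over \(A_{n+1}\) yields the first of the bounds
    \begin{equation}
        \label{eq:perturb}
        G^h_{n+1}-G_{n+1}\leq\varepsilon+\frac{|h_{n+1}-Y_{n+1}|}{\#A_{n+1}},\qquad
        G_{n+1}-G^\ell_{n+1}\leq\varepsilon+\frac{|Y_{n+1}-\ell_{n+1}|}{\#B_{n+1}}.
    \end{equation}
    The second follows in the same way, with \(B_i=\{j:W_j\leq W_i,\ G_j\geq G_i-\varepsilon\}\).

    Partition \(\{1,\ldots,n+1\}\) into the smallest possible number \(K_\varepsilon\) of groups within which the values \(G_i\) differ by at most \(\varepsilon\).
    List a group in decreasing order of \(W_i\), breaking ties arbitrarily.
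    If \(i\) is the \(k\)-th entry, then \(A_i\) contains the first \(k\) entries.
    Hence \(\sum_i(\#A_i)^{-2}\leq K_\varepsilon\sum_{k\geq1}k^{-2}\leq2K_\varepsilon\).
    The swap used in Appendix \ref{app:main} shows that the variables \(\#A_i\) have the same law, so
    \begin{equation*}
        \Exp\big[(\#A_{n+1})^{-2}\big]\leq\frac{2\,\Exp[K_\varepsilon]}{n+1}.
    \end{equation*}
    Listing each group in increasing order gives the same bound for \(B_{n+1}\).
    We add the two inequalities in \eqref{eq:perturb} and apply Cauchy-Schwarz to obtain
    \begin{equation}
        \label{eq:general}
        \Exp[w(\C_{n+1,\alpha})]\leq2\varepsilon+M_n\left(\frac{2\,\Exp[K_\varepsilon]}{n+1}\right)^{1/2}.
    \end{equation}
    Since \(K_0=J_{n+1}\), the choice \(\varepsilon=0\) proves \eqref{eq:width}.

    Now let \(\varepsilon,R>0\).
    The indices with \(|G_i|\leq R\) fit into \(\lceil2R/\varepsilon\rceil\) groups.
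    By (I1), each remaining level set contains an index with \(|Y_i|>R\).
    Using these level sets as further groups gives
    \begin{equation*}
        \Exp[K_\varepsilon]\leq\lceil2R/\varepsilon\rceil+(n+1)\,\Prob(|Y_1|>R).
    \end{equation*}
    If the law of \(Y_1\) is fixed and Assumption \ref{assum:endpoints} holds, then \eqref{eq:general} implies
    \begin{equation*}
        \limsup_{n\to\infty}\Exp[w(\C_{n+1,\alpha})]\leq2\varepsilon+\big(2\,\Prob(|Y_1|>R)\big)^{1/2}\limsup_{n\to\infty}M_n.
    \end{equation*}
    The right-hand side tends to zero as \(R\to\infty\) and \(\varepsilon\to0\).
\end{proof}

\end{document}
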